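# RESILIENT DISTRIBUTED LEARNING WITH CONVEX SUM-OF-NON-CONVEX OBJECTIVE: THE PRICE OF LOCAL NON-CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of non-convex local costs can be convex only because the agents compensate for one another. This paper determines what that dependence costs when $f$ of $N$ agents are Byzantine. The regular costs are $\delta$-upper and $\Delta$-lower smooth, their average is $c$-strongly convex, and their gradients have mean square at most $\zeta^2$ at the optimum. Let $\varepsilon=f/(N-f)$, $\kappa=\delta/c$ and $\varepsilon_1=\varepsilon\min\{\kappa,1+\varepsilon\Delta/c\}$.

With a fusion center and known parameters, a constant step-size strategy converges linearly to squared error $O(\varepsilon_1\zeta^2/c^2)$ whenever $\varepsilon_1\kappa$ is below a universal constant. A polynomial-time version loses at most a factor $O(\log N)$. Conversely, let $\varepsilon\kappa<1$ and $s\le f$, and let the dimension be at least $100N$. Then no algorithm that evaluates the costs at $2^s$ points can improve this condition or this worst-case error floor by more than a factor $O(s)$, or $O(1)$ if $\Delta\ge(N-f)\delta$. Exhaustive search, in contrast, reaches $O(\varepsilon\zeta^2/c^2)$ for every $\Delta$ when $\varepsilon\kappa\le1/2$. Unrestricted local non-convexity therefore multiplies the effective number of faults by the condition number, unless the number of queries is exponential in $f$.

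***Index Terms*—** Non-convex cost, Byzantine agents, breakdown point, query complexity.

## 1. INTRODUCTION

Convex sums of non-convex costs arise in principal component analysis [1] and in privacy-enhancing distributed optimization [2]. For such sums, Zhang, Chen and Richard [3] bounded the steady-state error of diffusion adaptation in terms of the upper and lower smoothness parameters $\delta$ and $\Delta$ used in [4]. Their experiments show a degradation when $\Delta$ is of order $N\delta$. In their bound, however, the effect of $\Delta$ vanishes with the step-size. This leaves open whether local non-convexity can cause a loss of accuracy that no efficient strategy avoids.

The question becomes pressing when some agents are faulty [5], since the network must then discard agents whose curvature may be needed. Existing guarantees deteriorate without limit as $\Delta$ grows. Gradient elimination [6] is proved to tolerate a fault ratio of order $c/(\delta+\Delta)$, under a redundancy condition. The analysis under $(G,B)$-gradient dissimilarity [7], continued in [8, 9], tolerates a ratio of order $1/B^2$, where $B^2$ can be of order $\delta/c+\delta\Delta/c^2$ in our setting. On the negative side, the bounds in [7, 10] hold even with unlimited queries, and the query lower bounds in [11] are polynomial. None of them separates efficient from exhaustive algorithms.

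In this paper, we prove such a separation and determine its size. The table gives the tight orders for the extreme values of $\Delta$, with exact gradients, a fusion center and dimension at least $100N$. Each error applies when $\varepsilon$ is a small constant factor below the tolerable ratio. Theorems 1 and 3 cover every $\Delta$.

| Local costs | Queries | Tolerable $\varepsilon$ | Squared error floor |
|---|---|---|---|
| Convex ($\Delta=0$) | $\tilde O(\kappa)$ or more | $1/\kappa$ | $\varepsilon\zeta^2/c^2$ |
| Any $\Delta$ | $\binom Nf\tilde O(\kappa)$ or more | $1/\kappa$ | $\varepsilon\zeta^2/c^2$ |
| $\Delta\ge(N-f)\delta$ | from $\tilde O(\kappa)$ to $2^f$ | $1/\kappa^2$ | $\kappa\,\varepsilon\zeta^2/c^2$ |

Our filters follow norm elimination [6] and the directional filters of robust statistics [12, 13]. The usual analysis shows that few regular agents are discarded. Here many may be, and the new observation is that this is harmless: a regular agent that looks faulty is so concave that its removal helps the descent. The lower bound uses the classical method of hiding a random direction [14], with a new construction that keeps the sum convex and every agent upper smooth.

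**Notation.** We work in $\mathbb R^M$ with the Euclidean norm. Complex variables are covered by separating real and imaginary parts. The vector $\mathbb 1_S$ is the indicator of $S$, and $\tilde O$ hides logarithmic factors.

## 2. RESILIENT ADAPTATION WITH SUM-OF-NON-CONVEX COST

### 2.1. Model assumptions

Among $N$ agents, an unknown set $\mathcal H$ of $n=N-f$ agents is regular, with $1\le f<n$. Each regular agent has a differentiable cost $J_k$, and the goal is to estimate

$$w^o=\arg\min_w\Big(J^{\rm glob}(w)\triangleq\frac1n\sum_{k\in\mathcal H}J_k(w)\Big).\tag{1}$$

**D.1.** *In a query, the algorithm selects a point $w$. Every regular agent returns $J_k(w)$ and $\nabla J_k(w)$. The faulty agents return anything.*

**D.2.** *Let $\varepsilon=f/n$ and $\kappa=\delta/c$. For $s\ge1$, the effective fault ratio $\varepsilon_s$ is given by*

$$L_s\triangleq\min\{\delta,\;c+\varepsilon\Delta/s\},\qquad \varepsilon_s\triangleq\varepsilon L_s/c.\tag{2}$$

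**A.1.** *$J^{\rm glob}$ is $c$-strongly convex, with $0<c\le\delta$.*

**A.2.** *There is $\Delta\ge0$ such that, for all $k\in\mathcal H$ and all $w,w'$,*

$$-\tfrac\Delta2\|w'-w\|^2\le J_k(w')-J_k(w)-\langle\nabla J_k(w),w'-w\rangle\le\tfrac\delta2\|w'-w\|^2.$$

**A.3.** *$\frac1n\sum_{k\in\mathcal H}\|\nabla J_k(w^o)\|^2\le\zeta^2$.*

**A.4.** *$\|w^o\|\le\rho_0$ for some $\rho_0>0$. The algorithm knows $f$ and the constants in A.1–A.5.*

**A.5.** *At each query, the regular gradients may carry errors $\nu_k$ with $\frac1n\sum_{\mathcal H}\|\nu_k\|^2\le\sigma^2$ and $\|\frac1n\sum_{\mathcal H}\nu_k\|^2\le\varepsilon\sigma^2$.*

A.1 and A.2 are those of [3]. A.3 restricts disagreement only at the optimum. The uniform bound in [3] excludes quadratic costs with distinct Hessians, such as least squares.

Since $\varepsilon\ge1/n$, independent centered noises of variance at most $\sigma^2$ satisfy A.5 in expectation. By Markov's inequality, mini-batches of size $2T/p$ then enforce A.5 over $T$ iterations with probability at least $1-p$. Theorems 2 and 3 take $\sigma=0$.

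The upper bounds use a fusion center, which a fully connected network can simulate when $f<N/3$ [6]. The lower bound holds on every topology, because a center can simulate any network protocol.

### 2.2. Filtered adaptation

Write $L=L_1$ and $Z=\zeta+\sigma$. For a fixed step-size $\mu$, define

$$R_i^2\triangleq\max\Big\{(1-\mu c/3)^i\rho_0^2,\;\;200^2\,\frac{\varepsilon_1Z^2}{c^2}\Big\}.\tag{3}$$

Start from $w_0=0$. At iteration $i$, collect the gradients $g_k$ reported at $w_i$, set $\tau=cR_i/(20\sqrt\varepsilon)$, and apply one of two filters.

- **Norm filter (if $L<\delta$).** Discard every agent with $\|g_k\|\ge\tau/\sqrt\varepsilon$.
- **Batch filter (if $L=\delta$).** A non-empty set $A$ of agents is a *batch* if some unit vector $e$ satisfies $\langle g_k,e\rangle\ge\tau\sqrt{n/|A|}$ for all $k\in A$. Discard batches until the remaining agents contain none.

With $\mathcal K_i$ the set of remaining agents, update

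$$w_{i+1}=w_i-\mu\hat g,\qquad \hat g\triangleq\frac1n\sum_{k\in\mathcal K_i}g_k.\tag{4}$$

All agents take part again at the next iteration. Each iteration uses one query. Searching for batches may take exponential time, which Corollary 1 avoids.

## 3. CONVERGENCE ANALYSIS

The proof has two steps. We first bound the number of discarded regular agents by the concavity that leaves with them. We then show that this concavity pays for the bias caused by their removal.

Fix an iteration, and write $w=w_i$, $R=R_i$ and $u=w-w^o$. Lemmas 1–3 assume A.1–A.5, $\|u\|\le R$, and

$$\varepsilon_1\kappa\le200^{-2}.\tag{5}$$

By (3), (5) and $L\ge c$,

$$\tau^2\ge100L\delta R^2,\qquad \tau^2\ge100Z^2L/c\ge100Z^2,\qquad \varepsilon\delta\le c/200^2.\tag{6}$$

For $k\in\mathcal H$, let $\phi_k=\frac\delta2\|\cdot\|^2-J_k$. The reported gradient is

$$g_k=b_k+\delta u-d_k,\qquad b_k\triangleq\nabla J_k(w^o)+\nu_k,\quad d_k\triangleq\nabla\phi_k(w)-\nabla\phi_k(w^o).\tag{7}$$

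For a set $A$, put $m_A=|A|/n$ and $g_A=\frac1n\sum_{k\in A}g_k$, and define $b_A,d_A,\phi_A$ likewise. A.3, A.5 and Cauchy–Schwarz give, for $A\subseteq\mathcal H$,

$$\tfrac1n\textstyle\sum_{\mathcal H}\|b_k\|^2\le Z^2,\qquad \|b_A\|\le Z\sqrt{m_A},\qquad\|b_{\mathcal H}\|\le Z\sqrt\varepsilon.\tag{8}$$

**Lemma 1 (Shared Curvature).** *For $k\in\mathcal H$ and $A\subseteq\mathcal H$,*

$$\|d_k\|^2\le(\delta+\Delta)\langle d_k,u\rangle,\qquad \|d_A\|^2\le\delta\langle d_A,u\rangle,\qquad \|\nabla J^{\rm glob}(w)\|^2\le\delta\langle\nabla J^{\rm glob}(w),u\rangle.$$

*Proof.* A convex, $\beta$-upper smooth function $\phi$ satisfies $\|\nabla\phi(w)-\nabla\phi(w')\|^2\le\beta\langle\nabla\phi(w)-\nabla\phi(w'),w-w'\rangle$ [15, Theorem 2.1.5]. By A.2, $\phi_k$ is convex and $(\delta+\Delta)$-upper smooth. The function

$$\phi_A=\tfrac\delta2\|\cdot\|^2-J^{\rm glob}-\phi_{\mathcal H\setminus A}$$

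is convex, and it is $\delta$-upper smooth because both subtracted terms are convex. Finally, $J^{\rm glob}$ is convex and $\delta$-upper smooth. ∎

Let $\mathcal D$ be the discarded regular agents and $\mathcal F$ the remaining faulty agents. Put $a\triangleq\langle d_{\mathcal D},u\rangle$. Lemma 1 gives $0\le a\le\delta R^2$.

**Lemma 2 (Discarded Mass).** *Both filters satisfy*

$$m_{\mathcal D}\le\varepsilon+4La/\tau^2,\qquad \|g_{\mathcal F}\|\le2\tau\sqrt\varepsilon.\tag{9}$$

*Proof.* Every $\langle d_k,u\rangle$ is non-negative. For the first bound, it therefore suffices to set aside at most $f$ members of $\mathcal D$ and show that $\langle d_k,u\rangle$ averages at least $\tau^2/(4L)$ over the others.

*Norm filter.* Set aside the agents with $\|b_k\|>Z/\sqrt\varepsilon$, of which there are at most $f$ by (8). By (6), $Z\le\tau/10$ and $\sqrt\varepsilon\,\delta R\le\sqrt{L\delta}\,R\le\tau/10$. Any other $k\in\mathcal D$ thus has $\|d_k\|\ge\tau/(2\sqrt\varepsilon)$ by (7). Since $\varepsilon(\delta+\Delta)\le c+\varepsilon\Delta=L$, Lemma 1 gives $\langle d_k,u\rangle\ge\tau^2/(4L)$. Also, $\|g_{\mathcal F}\|\le\varepsilon\cdot\tau/\sqrt\varepsilon$.

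*Batch filter.* Set aside the regular members of the discarded batches that have a faulty majority. There are at most $f$ of them. The regular part $A$ of any other discarded batch has $\|g_A\|\ge\tau\sqrt{m_A/2}$. Since $L=\delta$, (6)–(8) give

$$\|d_A\|\ge\sqrt{m_A}\,\big(\tau/\sqrt2-Z-\delta R\big)\ge\tau\sqrt{m_A}/2.$$

Hence $\langle d_A,u\rangle\ge m_A\tau^2/(4L)$ by Lemma 1.

When no batch remains, the $j$-th largest projection of the remaining reports on any unit vector is below $\tau\sqrt{n/j}$. Therefore $\|g_{\mathcal F}\|\le\frac\tau n\sum_{j\le f}\sqrt{n/j}\le2\tau\sqrt\varepsilon$. ∎

**Lemma 3 (Perturbation Bound).** *We have $\hat g=\nabla J^{\rm glob}(w)+d_{\mathcal D}+\xi$, where $\|\xi\|\le\frac14(cR+a/R)$.*

*Proof.* Since $\hat g=g_{\mathcal H}-g_{\mathcal D}+g_{\mathcal F}$ and $g_{\mathcal H}=\nabla J^{\rm glob}(w)+b_{\mathcal H}$,

$$\xi=b_{\mathcal H}-b_{\mathcal D}-m_{\mathcal D}\delta u+g_{\mathcal F}.$$

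By (6), (8) and (9),

$$\|b_{\mathcal H}\|+\|b_{\mathcal D}\|\le2Z\sqrt\varepsilon+\frac{2Z\sqrt{La}}\tau\le\frac{cR}{100}+\frac{\sqrt{ca}}5\le\frac{cR}{100}+\frac{cR+a/R}{10},$$

$$m_{\mathcal D}\delta R\le\frac{cR}{200^2}+\frac a{25R},\qquad \|g_{\mathcal F}\|\le\frac{cR}{10}.$$

Adding these bounds proves the claim. ∎

**Theorem 1 (Network Error Bound).** *Under A.1–A.5 and (5), let $0<\mu\le1/(4\delta)$. Whatever the faulty agents report, recursion (4) satisfies, for all $i$,*

$$\|w_i-w^o\|^2\le\max\Big\{(1-\mu c/3)^i\rho_0^2,\;\;200^2\,\frac{\varepsilon_1(\zeta+\sigma)^2}{c^2}\Big\}.\tag{10}$$

*Proof.* We use induction, starting from A.4. Let $p=\nabla J^{\rm glob}(w)+d_{\mathcal D}$. By A.1 and Lemma 1,

$$\langle p,u\rangle\ge c\|u\|^2+a,\qquad \|p\|^2\le2\delta\langle p,u\rangle.$$

Lemma 3 and $a\le\delta R^2$ give $|\langle\xi,u\rangle|\le(cR^2+a)/4$ and $\|\xi\|^2\le\delta(cR^2+a)/8$. Using $\|\hat g\|^2\le2\|p\|^2+2\|\xi\|^2$, we obtain

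$$\begin{aligned}\|u-\mu\hat g\|^2&\le\|u\|^2-(2\mu-4\mu^2\delta)\langle p,u\rangle+\Big(\frac\mu2+\frac{\mu^2\delta}4\Big)(cR^2+a)\\&\le(1-\mu c)\|u\|^2-\mu a+\tfrac9{16}\mu(cR^2+a)\\&\le(1-\mu c/3)R^2\le R_{i+1}^2.\qquad∎\end{aligned}$$

Condition (5) allows fault ratios of order

$$\max\Big\{\frac c{\sqrt{\delta(\delta+\Delta)}},\;\frac{c^2}{\delta^2}\Big\}.$$

Thus $\Delta$ degrades both the tolerance and the error floor, but its effect stops growing once $\varepsilon\Delta\ge\delta$.

**Corollary 1.** *If $L<\delta$, recursion (4) runs in polynomial time. If $L=\delta$, a polynomial-time filter satisfies Theorem 1 with $\varepsilon_1$ multiplied by $1+\ln N$ in (3), (5) and (10).*

*Proof.* The first claim is clear. For the second, use $\varepsilon'=\varepsilon(1+\ln N)$ in the definition of $\tau$. Search for batches, by sorting, only along $\pm e$, where $e$ is a leading eigenvector of $\frac1n\sum g_kg_k^\top$ over the remaining agents. Recompute $e$ after each removal.

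When the search fails, the leading eigenvalue is at most $2\tau^2\sum_{j\le N}1/j$. Cauchy–Schwarz then gives $\|g_{\mathcal F}\|\le2\tau\sqrt{\varepsilon'}$. All other steps hold with $\varepsilon'$ in place of $\varepsilon$. ∎

With exponentially many queries, $\Delta$ has no effect. The following benchmark combines subset enumeration, as in [6], with a tournament in the spirit of [16].

**Theorem 2 (Exhaustive Benchmark).** *Under A.1–A.4 and $\varepsilon\kappa<1$, for every $\alpha>0$, $\binom Nf\tilde O(\kappa)$ queries suffice to find $\hat w$ with*

$$\|\hat w-w^o\|\le r_0+3\alpha,\qquad r_0\triangleq\frac{2\sqrt\varepsilon\,\zeta}{c-\varepsilon\delta}.$$

*Proof.* Choose $\eta\in(0,\alpha]$ with $\zeta\eta+\delta\eta^2/2<(c-\varepsilon\delta)\alpha^2/2$. For each set of $n$ agents, run $\tilde O(\kappa)$ gradient steps on their averaged reports. The candidate $x$ produced by $\mathcal H$ is then within $\eta$ of $w^o$. Query every candidate once.

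Say that $x'$ *beats* $x''$ if the reported differences $J_k(x'')-J_k(x')$ have a positive sum after the $f$ largest and $f$ smallest are dropped. Two candidates cannot beat each other. The trimmed sum is at least the sum of the $n-f$ smallest regular differences.

Let $x''$ be at distance $t\ge r_0+\alpha$ from $w^o$. For any $S\subset\mathcal H$ of size $n-f$, A.1–A.3 give

$$\frac1n\sum_{k\in S}\big(J_k(x'')-J_k(x)\big)\ge\frac c2t^2-\Big(\sqrt\varepsilon\,\zeta t+\frac{\varepsilon\delta}2t^2\Big)-\Big(\zeta\eta+\frac\delta2\eta^2\Big)>0.$$

So every candidate that $x$ fails to beat is within $r_0+2\alpha$ of $x$. Output any candidate $\hat w$ with this same property. One of $x,\hat w$ fails to beat the other, so $\|\hat w-x\|\le r_0+2\alpha$. ∎

The condition $\varepsilon\kappa<1$ is necessary, by the usual two-scenario argument [7]. If it fails, give two groups of $f$ agents the costs $\frac c{2\varepsilon}\|w\pm\rho_0e\|^2$, with $\|e\|=1$, and give the others zero cost. Either group may be the faulty one, and $\zeta=0$ in both cases.

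## 4. WORST-CASE SETTINGS

We now construct two settings that match Theorem 1. In both, the agents appear to hold fixed *decoy* costs, except on a hidden region that contains $w^o$.

Assume $\varepsilon\kappa<1$ and $M\ge100N$, and fix an integer $1\le s\le f$. Dividing all costs by $c$, we take $c=1$. Let $\Lambda=2^{53}$ and $\lambda=L_s/\Lambda$; constants are not optimized. Suppose until Theorem 3 that $\lambda\ge\Lambda$. Then (2) gives

$$\delta\ge\Lambda\lambda,\qquad\Delta\ge\frac{\Lambda\lambda s}{2\varepsilon},\qquad \varepsilon_s=\Lambda\lambda\varepsilon<1.\tag{11}$$

**Agents.** Form $G=\lfloor\Lambda\lambda s\rfloor$ disjoint groups of $q=\lfloor f/s\rfloor$ agents, and put $m=q/n$. Then

$$\varepsilon/2\le sm\le\varepsilon,\qquad \Lambda\lambda s/2\le G\le\lambda^2s,\qquad Gm\le\varepsilon_s<1.\tag{12}$$

In particular, the groups fit and leave at least $f$ agents ungrouped. Write $w=(x,y)\in\mathbb R^G\times\mathbb R^D$, where $D=M-G\ge96n$.

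Draw, uniformly and independently, a set $B\subset\{1,\dots,G\}$ of size $s$ and a unit vector $z\in\{\pm D^{-1/2}\}^D$. The faulty agents are the groups in $B$ and $f-qs$ fixed ungrouped agents.

**Decoy costs.** Let $h(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. Let $V(y)=\lambda^2s\,h\big(\|y\|/(\lambda\sqrt s)\big)$. This function is convex and $1$-upper smooth, and $\nabla V(y)$ is the projection of $y$ on the ball of radius $\lambda\sqrt s$. Define

$$P(w)=\tfrac12\|w\|^2+V(y)+\lambda\sum_{j=1}^G\big(2h(x_j)-x_j\big),\qquad \psi_j^0(w)=\frac\lambda m\big(x_j-h(x_j)\big).$$

The decoy cost is $P+\psi_j^0$ in group $j$ and $P$ for ungrouped agents. It does not depend on $(B,z)$. Faulty agents always answer according to their decoy costs.

The average decoy cost of the regular agents is $\frac12\|w\|^2+U(w)$, where

$$U(w)=V(y)+\lambda\sum_{j\notin B}h(x_j)+\lambda\sum_{j\in B}\big(2h(x_j)-x_j\big)$$

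is convex and $2\lambda$-upper smooth.

**True global cost.** We open a descending valley in $U$ along the hidden direction $v=(\mathbb 1_B-\lambda^{-1}\mathbb 1_{B^c},\,\sqrt s\,z)$:

$$F(w)=\tfrac12\|w\|^2+\min_{t\ge0}\big\{U(w-tv)-t\lambda s/2\big\}.\tag{13}$$

The minimum is attained because $U(w-tv)\ge\lambda\sum_{j\in B}(t-x_j)$. It is convex in $w$, as a partial minimum of a jointly convex function. Fixing a minimizing $t$ gives a $2\lambda$-upper smooth majorant that touches it at $w$. Hence $F$ is differentiable, $1$-strongly convex and $(1+2\lambda)$-upper smooth.

**Lemma 4 (Location of the Optimum).** *There is $r\ge\lambda\sqrt s/12$, independent of $(B,z)$, such that the minimizer $w^o=(x^o,y^o)$ of $F$ satisfies $y^o=rz$, $\|w^o\|\le5r$, and $x_j^o\ge-1/3$ for $j\notin B$.*

*Proof.* By convexity, a pair $(w,t)$ with $t\ge0$ is jointly optimal in (13) if

$$w+\nabla U(w-tv)=0\quad\text{and}\quad\langle w,v\rangle=\lambda s/2.$$

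For $0\le t\le\lambda/3$, the first equation has a unique solution $w(t)$, which is continuous in $t$. The equation separates, and checking signs at the endpoints below gives

$$x_j\in[t,\,t+\tfrac12]\ \ (j\in B),\qquad x_j\in[-t/\lambda,\,0]\ \ (j\notin B),\qquad y=t\sqrt s\,z/2.$$

Since $G\le\lambda^2s$, it follows that $\frac32st\le\langle w(t),v\rangle\le\frac52st+\frac s2$. The second equation therefore holds for some $t\in[\lambda/6,\lambda/3]$. By symmetry, the same $t$ works for all $(B,z)$. With $r=t\sqrt s/2$, we get $\|w^o\|^2\le4st^2+st^2+r^2=21r^2$. ∎

**True local costs.** For $\iota\in\{0,1\}$, define

$$\ell(y)=\frac{6\langle z,y\rangle}r-1-\frac{\varepsilon\|y\|^2}{r^2},\qquad \omega=h(\ell)-\iota\,h(\ell-2),$$

$$\psi_j(w)=\frac\lambda m\big(x_j-h(x_j+\omega(y))\big),\qquad\bar\psi=m\sum_{j\notin B}\psi_j.$$

A regular agent has cost $J_k=F-\bar\psi+\psi_j$ if it belongs to group $j$, and $J_k=F-\bar\psi$ if it is ungrouped. Thus $J^{\rm glob}=F$. The shift $\omega$ switches off the large slope of $\psi_j$ along $x_j$ near $w^o$.

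**Setting 1** takes $\iota=0$. The shift is almost convex, so it uses almost no upper smoothness, but it leaves some disagreement at $w^o$.

**Setting 2** takes $\iota=1$ and assumes $\varepsilon_s\kappa\ge\Lambda^2$. The shift is constant near $w^o$, so no disagreement remains.

**Lemma 5 (Admissibility).** *Both settings satisfy A.1 and A.2. Assumption A.3 holds with $\zeta=5184\Lambda r/\sqrt{\varepsilon_s}$ in Setting 1 and with $\zeta=0$ in Setting 2.*

*Proof.* A.1 was shown above. Along any line, $\omega$ and $\psi_j$ are continuously differentiable and piecewise polynomial. It thus suffices to bound their second derivatives, where these exist, along a unit vector $e$. Let $e_j$ be its component along $x_j$.

Where $\ell\ge0$, we have $\varepsilon\|y\|\le6r$ and so $\|\nabla\ell\|\le18/r$. Consequently,

$$\|\nabla\omega\|\le18/r,\qquad -(324\iota+2\varepsilon)/r^2\le\omega''\le324/r^2.$$

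For $\chi_j=h(x_j+\omega)$, the chain rule gives $\chi_j''=h''\cdot(e_j+\omega')^2+h'\cdot\omega''$. Let $K=2\cdot10^5$. Since $r^2\ge\lambda^2s/144$,

$$-\frac{K(\iota+\varepsilon)}{\lambda^2s}\le\chi_j''\le2e_j^2+\frac K{\lambda^2s}.$$

Using (12) and $\sum_je_j^2\le1$, we obtain

$$-\frac{6\lambda s}\varepsilon\le\psi_j''\le\frac{2K(\iota+\varepsilon)}{\varepsilon\lambda},\qquad -2K\lambda\le-\bar\psi''\le(2+K)\lambda.$$

Adding $F$, every regular cost is lower smooth with constant $(2K+6)\lambda s/\varepsilon$, which is at most $\Delta$ by (11). It is upper smooth with constant $2K\lambda+2K\iota/(\varepsilon\lambda)$. The first term is at most $\delta/2$ by (11). So is the second, because in Setting 2 we have $\varepsilon\lambda\delta=\varepsilon_s\kappa/\Lambda\ge\Lambda\ge4K$. This proves A.2.

At $w^o$, we have $\ell=5-\varepsilon\ge4$, so $\omega\ge2$ and $x_j^o+\omega>1$ for $j\notin B$. All regular groups therefore have the same gradient $\nabla\psi_j(w^o)=b\triangleq-(\lambda/m)\nabla\omega$. They form a fraction $p\le\varepsilon_s$ of the regular agents. Since $\nabla F(w^o)=0$,

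$$\tfrac1n\textstyle\sum_{\mathcal H}\|\nabla J_k(w^o)\|^2=p(1-p)\|b\|^2\le\varepsilon_s\|b\|^2.$$

In Setting 2, $b=0$. In Setting 1, $\lambda/m\le2\lambda s/\varepsilon\le288r^2/(\varepsilon\lambda)$, so $\|b\|\le5184\Lambda r/\varepsilon_s$. ∎

**Lemma 6 (Concealment).** *Fix $w$. With probability at least $1-2\cdot16^{-s}$ over $(B,z)$, all true costs equal the decoy costs near $w$, and $\|w-w^o\|\ge r/2$.*

*Proof.* Let $S=\sum_{j=1}^Gh'(x_j)$, $X=\sum_{j\in B}h'(x_j)$ and $T=S/(3\lambda)+s/12$. Consider the event

$$X<T\quad\text{and}\quad\langle z,y\rangle\le\sqrt\varepsilon\,\|y\|/4.\tag{14}$$

The variable $X$ is a sum of $s$ draws without replacement from numbers in $[0,1]$, and $\mathbb EX=sS/G\le6T/\Lambda$. Its moment generating function is at most that of draws with replacement [17, Theorem 4]. The Chernoff bound thus gives

$$\Pr(X\ge T)\le(6\mathrm e/\Lambda)^T\le(2^{-48})^{s/12}=16^{-s}.$$

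By Hoeffding's inequality, the second condition in (14) fails with probability at most $\exp(-\varepsilon D/32)\le\exp(-3f)\le16^{-s}$.

Assume (14). Then $\sqrt s\,\langle\nabla V(y),z\rangle\le\lambda s/4$, and

$$\begin{aligned}\langle\nabla U(w),v\rangle+\frac{\lambda s}2&=2\lambda X-(S-X)-\frac{\lambda s}2+\sqrt s\,\langle\nabla V(y),z\rangle\\&\le3\lambda X-S-\frac{\lambda s}4<0.\end{aligned}$$

Hence $t=0$ attains the minimum in (13) throughout a neighborhood of $w$. Next, with $\theta=\sqrt\varepsilon\|y\|/r$, we have $\ell(y)\le\frac32\theta-1-\theta^2<0$, so $\omega$ vanishes near $w$. It follows that $\psi_j=\psi_j^0$ and $F-\bar\psi=P$ near $w$.

Finally, $\|y-rz\|^2\ge\|y\|^2-r\|y\|/2+r^2\ge r^2/4$. ∎

**Theorem 3 (Query Lower Bound).** *There is a universal constant $C$ with the following property. Let $\varepsilon\kappa<1$, $M\ge100N$ and $s\in\{1,\dots,f\}$. For every adaptive randomized algorithm making at most $2^s$ queries, there is an instance satisfying A.1–A.4 on which, with probability at least $1/2$, its output obeys*

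$$\|\hat w-w^o\|\ge\frac1C\min\Big\{\rho_0,\;\frac{\sqrt{\varepsilon_s}\,\zeta}c\Big\}.\tag{15}$$

*If also $\varepsilon_s\kappa\ge C$, there is such an instance with $\zeta=0$ on which $\|\hat w-w^o\|\ge\rho_0/10$ with probability at least $1/2$.*

*Proof.* Take $C=\Lambda^2$ and $c=1$.

Suppose first that $\lambda\ge\Lambda$. Replacing every cost $J(w)$ by $\gamma^2J(w/\gamma)$ preserves $c,\delta,\Delta$ and multiplies $r$, $w^o$ and the disagreement by $\gamma$. Choose $\gamma$, independently of $(B,z)$, so that

$$r=\min\Big\{\frac{\rho_0}5,\frac{\sqrt{\varepsilon_s}\,\zeta}{5184\Lambda}\Big\}\ \text{ in Setting 1},\qquad r=\frac{\rho_0}5\ \text{ in Setting 2}.$$

In Setting 1 we may assume $\zeta>0$, since (15) is otherwise trivial. Lemmas 4 and 5 give A.1–A.4.

Fix the algorithm's random seed and run it on the decoy costs. Its queries and output do not depend on $(B,z)$. Lemma 6 applies to all of them except with probability $(2^s+1)\cdot2\cdot16^{-s}\le3/8$. When it applies, the run on the true costs is identical, by induction on the queries, and its error is at least $r/2$. Averaging over the seed yields one pair $(B,z)$ for which this error occurs with probability at least $5/8$. Settings 1 and 2 give the two claims.

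Now suppose that $\lambda<\Lambda$. Then $\varepsilon_s<\Lambda^2\varepsilon$, so $\varepsilon_s\kappa<C$ and only (15) is needed. It follows from the classical example of [10]. Let $r=\min\{\rho_0,\sqrt\varepsilon\,\zeta\}$ and $\|e\|=1$. Give two groups of $f$ agents the costs $\frac12\|w\|^2\pm(r/\varepsilon)\langle e,w\rangle$, and give the others $\frac12\|w\|^2$. Either group may be faulty. Both cases satisfy A.1–A.4, and their minimizers are $2r$ apart. ∎

The faulty agents in this proof follow the protocol and merely hold fixed wrong costs, as under data poisoning. The bound also survives if a query returns higher derivatives, because Lemma 6 gives equality on a neighborhood.

Since $\varepsilon_s\ge\varepsilon_1/s$, Theorems 1 and 3 match within a factor $O(s)$, the logarithm of the query budget. When $\Delta\ge n\delta$, we have $\varepsilon_f=\varepsilon_1=\varepsilon\kappa$, and this factor disappears.

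**Corollary 2.** *Let $\Delta\ge n\delta$, $M\ge100N$ and $\sigma=0$.*

*(i) Suppose $\varepsilon\kappa^2\le200^{-2}$ and $\rho_0\ge\sqrt{\varepsilon\kappa}\,\zeta/c>0$. Then $\tilde O(\kappa)$ queries achieve squared error $O(\kappa\varepsilon\zeta^2/c^2)$, and $2^f$ queries cannot improve this order. Exhaustive search achieves $O(\varepsilon\zeta^2/c^2)$.*

*(ii) Suppose $C/\kappa^2\le\varepsilon<1/\kappa$ and $\zeta=0$. Then exhaustive search finds $w^o$ to any accuracy, while $2^f$ queries cannot guarantee an error below $\rho_0/10$.*

## 5. CONCLUSION

With Byzantine agents, the effect of lower smoothness on query-efficient learning is captured, up to the logarithm of the query budget, by the ratio $\varepsilon\min\{\kappa,1+\varepsilon\Delta/c\}$. This ratio governs both the error floor and the breakdown point. For $\Delta$ of order $N\delta$, the regime of the second experiment in [3], both worsen by a factor of order $\kappa$ in high dimension, and only exponentially many queries remove the loss.

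Three questions remain open: the factor $s$ for intermediate $\Delta$, the factor $\log N$ in polynomial time, and a matching strategy on sparse networks.
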